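# A Similarity Threshold for Imitation in the Second Lowest Unique Positive Integer Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the second lowest unique positive integer (SLUPI) game, a player can win only if someone else makes a losing choice below her. I ask where similarity-weighted imitation of winners leads in this game, and more generally when the $r$-th lowest unique number wins. With a Poisson number of players and choice proportional to attractions, the answer turns on the width $W$ of the triangular similarity window. If $W<r$, play converges almost surely to an equilibrium at the top of the strategy set in which nobody wins. If $W\ge r$, and both the expected number of players $n$ and the strategy set are large enough, most play stays at the bottom and most rounds have a winner. If in addition $W=o(n/\log n)$, long-run play approaches, as $n$ grows, the equilibrium of a different game, in which the *lowest* unique number wins. For SLUPI without similarity, I find the exact rate at which wins dry up, and show that a fixed group of at least four players converges to a previously overlooked mixed equilibrium.

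*JEL codes:* C72, C73.

*Key words:* Learning, imitation, similarity, stochastic approximation, urn models, unique positive integer games.

## 1. Introduction

Success sometimes depends on other people's failed attempts. A population that copies only its winners stops making those attempts, and may thereby destroy the conditions for winning. Imitators who generalize, copying actions that merely resemble a winning action, keep some losing choices alive. Is that enough?

Mohlin, Östling & Wang (2020), henceforth MÖW, provide a setting in which the question is precise. In their model of similarity-weighted *global cumulative imitation (GCI)*, everyone reinforces the winning number and its neighbors. They developed it for the *lowest unique positive integer (LUPI)* game and tested it on, among others, the SLUPI game. Lacking a useful equilibrium benchmark for SLUPI, they simulated twenty rounds of learning. Their convergence results concern LUPI and a relabelling of it, without similarity, and their LUPI simulations suggest that the window makes little qualitative difference.

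In this paper I show that in SLUPI the window decides which end of the strategy set is played. I let the $r$-th lowest unique number win, so that a winner needs $r-1$ unique choices below her. I call these *decoys*. In large Poisson games the threshold is exact. Play runs to the top if the window covers fewer than $r-1$ numbers below the winner, and stays at the bottom otherwise. For SLUPI, reinforcing one neighbor on each side is enough, however many players there are beyond a fixed bound.

The triangular window comes from Sarin & Vahid (2004). Östling et al. (2011) solve the Poisson LUPI game, and Pigolotti et al. (2012) describe its large-population equilibrium and simulate the replicator dynamic. Mertikopoulos & Sandholm (2024) show that partition-based similarity in the choice of role models preserves the main long-run properties of the replicator dynamic. Here similarity acts on reinforcements instead, and it overturns the long-run outcome. Related urn models reinforce the winner of a small tournament (Laslier & Laslier, 2017) or a sampled point of given rank (Haslegrave et al., 2020). They have neither a uniqueness requirement nor spillovers to neighbors. I know of no earlier long-run result for learning in SLUPI.

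Section 2 sets out the games and the learning model. Sections 3 and 4 treat narrow and wide windows, and Section 5 concludes. Proofs are in the appendices.

## 2. Theoretical Framework

### *2.1. The Games and their Equilibria*

Fix $r\ge2$ and $K>r$. Players choose numbers in $\{1,\dots,K\}$. A number is *unique* if exactly one player chooses it. The player with the $r$-th lowest unique number earns 1 and all others earn 0. If fewer than $r$ numbers are unique, nobody wins. SLUPI is the case $r=2$.

Unless stated otherwise, the number of players is Poisson with mean $n$. Given the population strategy $p$, write

$$x_k=np_k,\qquad X_k=x_1+\dots+x_k,\qquad f(z)=ze^{-z}.$$

Number $k$ is unique with probability $f(x_k)$, independently across $k$. Let $R_k$ be the probability that exactly $r-1$ numbers below $k$ are unique. Then $k$ has expected payoff $e^{-x_k}R_k$ and is the winning number with probability

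$$w_k=f(x_k)R_k. \tag{1}$$

**Proposition 1.**

1. *In the Poisson game, $p$ is an equilibrium if and only if its support contains at most $r-2$ numbers below $K$.*
2. *In SLUPI with a fixed number $N\ge4$ of players, the symmetric equilibria are the $K$ pure strategies and the mixtures of $K-1$ and $K$.*

Nobody wins in any of these equilibria. Part 2 corrects a statement in MÖW (Section 2.1.2) that SLUPI has no symmetric mixed equilibrium. Their argument misses the case in which the support consists of the two highest numbers. That case turns out to be the one imitation selects.

### *2.2. Similarity-Weighted GCI*

Fix an integer $1\le W\le K$ and define

$$\kappa(d)=\max\{0,W-|d|\},\qquad Z_l=\sum_{i=1}^K\kappa(i-l),\qquad \eta_k(l)=\frac{\kappa(k-l)}{Z_l}.$$

Players share attractions $A_k$, with arbitrary initial values $a_k>0$. In round $t$ they play $p_k(t)=A_k/\sum_jA_j$. If $l$ wins, each $A_k$ increases by $\eta_k(l)$. If nobody wins, nothing changes. This is MÖW's baseline specification, with precision $\lambda=1$ and no noise term. The case $W=1$ is imitation without similarity.

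## 3. Narrow Windows

Let $m(t)$ be the number of wins in the first $t$ rounds.

**Proposition 2.** *Let $W<r$ and $n>0$. Almost surely:*

1. *Numbers other than $K$ win $O((\log t)^{K-r})$ times in the first $t$ rounds.*
2. *$p(t)$ converges to $\eta(K)$, which is an equilibrium.*
3. *$m(t)=t^{1/(r-W+1)+o(1)}$.*

The lowest decoy always lies outside the winner's window. A win at $k$ therefore uses a decoy that only lower winners can sustain, whereas a win at $k+1$ can use $k$ itself. Each number is outgrown by the next.

For SLUPI more can be said. Write $\log_j$ for the $j$-fold iterated logarithm.

**Proposition 3.** *Let $r=2$ and $W=1$.*

1. *In the Poisson game, almost surely every number $k\ge2$ wins infinitely often, and*
$$m(t)\sim n\sqrt{a_1\,t\,\log t\,\log_2t\cdots\log_{K-2}t}.$$
2. *With a fixed number $N\ge4$ of players, $p(t)$ converges almost surely to the equal mixture of $K-1$ and $K$.*

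Thus the number of wins depends forever on the initial attraction of 1, the only number that can never win. The other initial attractions are forgotten.

## 4. Wide Windows

Let

$$L=\log n,\qquad \nu=\left\lfloor\frac{n}{L-4\log L}\right\rfloor,\qquad \bar k=4W+\nu,$$

so that $\nu\sim n/\log n$. Let $p^{\mathrm{LUPI}}$ be the equilibrium of the Poisson LUPI game with the same $n$ and $K$. It is unique and completely mixed (Östling et al., 2011).

**Proposition 4.** *There are constants $n_0$ and $C$, depending only on $r$, such that the following hold almost surely whenever $n\ge n_0$, $W\ge r$ and $K\ge\bar k$.*

1. *$\limsup_t\sum_{k>\bar k}p_k(t)\le C/L$.*
2. *$\limsup_t\,(1-m(t)/t)\le C/L$.*
3. *If $W\le n/L$, then*
$$\limsup_t\|p(t)-p^{\mathrm{LUPI}}\|_1\le C\left[\left(\frac{WL}{n}\right)^{1/4}+\left(\frac{\log L}{L}\right)^{1/2}\right].$$

None of the bounds depends on $K$ or on the initial attractions. Even a population that starts with almost all its weight on $K$ travels to the bottom and stays there. Together with Proposition 2, this shows that in large games GCI converges to an equilibrium if and only if $W<r$.

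The mechanism is pre-emption. Suppose that some number has won much more often than all lower numbers. Its window supplies the decoys it needs, and these decoys are less crowded than it is. One more unique choice lower down then turns a decoy into the winner. Winning therefore spreads downward, and with many players it does so faster than old wins are diluted.

**Remark 1.** *Proposition 4 bounds all limit points of play. It does not assert convergence to a single point. I have not computed $n_0$, so the proposition should not be read as covering MÖW's sessions of about 30 players.*

## 5. Concluding Remarks

Similarity weighting was introduced to make learning faster. When winners depend on losers, it also determines what is learned. In large SLUPI games, pure imitation finds the equilibrium and the prize goes unclaimed. Slightly imprecise imitation keeps the prize being awarded and produces approximately the LUPI distribution, which supplies a large-population benchmark for SLUPI.

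The threshold also suggests a test. MÖW estimate $W=5$ in SLUPI. If that width is stable, large populations should eventually behave in opposite ways when the fifth and the sixth lowest unique numbers win. Whether the difference can appear within the length of an experiment is open, as is the analogue of Proposition 4 for a fixed number of players.

## Appendix A: Equilibria and Narrow Windows

### *Concepts and Notation*

Every round has a positive probability of producing a winner, and this probability is constant until a win occurs. Hence there are almost surely infinitely many wins, and I index the process by their number $m$. Let $m_k$ count the wins of $k$, and put

$$M_k=m_1+\dots+m_k,\qquad T=m+\sum_ka_k.$$

The next winner has distribution $q_k=w_k/\sum_jw_j$.

Given the sequence of winners, the waiting times are independent and geometric with means $1/\sum_jw_j$. If these means are $m^{d+o(1)}$ for some $d\ge0$, Kolmogorov's strong law shows that the date of the $m$-th win is asymptotic to the sum of the first $m$ means.

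In this appendix, constants may depend on all parameters and on the sample path.

**Lemma A1** (Lévy; see Freedman, 1973). *For adapted, nonnegative, uniformly bounded $\xi_m$, the series $\sum\xi_m$ and $\sum\mathbb E[\xi_m\mid\mathcal F_{m-1}]$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to one.*

**Lemma A2.** *Suppose $G_{m+1}-G_m=d_m/T+\varepsilon_m$, where $\sum\varepsilon_m$ converges and $d_m$ is bounded below. Suppose that for each $\delta>0$ there is $\delta'>0$ such that $d_m\ge\delta'$ whenever $m$ is large and $G_m\le-\delta$. Then $\liminf G_m\ge0$.*

**Proof.** Since $\sum1/T=\infty$, we have $G_m>-\delta$ infinitely often. During a late excursion below $-\delta$, the total fall is bounded by the first step and a block sum of the $\varepsilon_m$. Both tend to zero. ∎

A function of the win frequencies with Lipschitz gradient has such a decomposition, with $d_m$ its derivative along the expected motion. The errors are increments of an $L^2$-bounded martingale plus $O(T^{-2})$.

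### *Proof of Proposition 1*

The lowest number in the support earns zero. So $p$ is an equilibrium exactly when every number earns zero. In the Poisson game, $k$ earns a positive payoff exactly when the support has at least $r-1$ numbers below $k$. This gives part 1.

For part 2, all numbers earn zero against a pure strategy or a mixture of $K-1$ and $K$. Any other support contains $i<j$ with $i\le K-2$. Choose $k>i$ with $k\ne j$. Playing $k$ wins when one opponent chooses $i$ and the others choose $j$. ∎

### *Proof of Proposition 2*

For a set $I$ of $r$ numbers, let $x_I=\prod_{i\in I}x_i$. The probability that there are exactly $r$ players and that they choose $I$ is $e^{-n}x_I$. Combined with a union bound, this gives

$$e^{-n}\sum_{\max I=k}x_I\le w_k\le\sum_{\max I=k}x_I. \tag{A1}$$

Let $r\le k<K$. If $\max I=k$, then $\min I\le k-r+1\le k-W$. Replacing $\min I$ by $k+1$ yields

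$$w_k\le e^n\frac{X_{k-W}}{x_{k+1}}\,w_{k+1}.$$

Numbers up to $k-W$ are reinforced only by winners below $k$, and $A_{k+1}\ge a_{k+1}+m_{k+1}/W$. Therefore

$$q_k\le C(1+M_{k-1})\frac{q_{k+1}}{1+m_{k+1}}.$$

By Lemma A1, the partial sums of $q_{k+1}/(1+m_{k+1})$ are $O(\log m)$. Since $M_{k-1}$ is nondecreasing, a second application gives $1+M_k=O((1+M_{k-1})\log m)$. Starting from $M_{r-1}=0$, we obtain $M_{K-1}=O((\log m)^{K-r})$.

This proves part 1 and convergence to $\eta(K)$. That distribution has $W-1\le r-2$ support points below $K$, so it is an equilibrium.

The top $W$ numbers have probabilities bounded away from zero, and each other number has probability $m^{-1+o(1)}$. By (A1), $\sum_jw_j=m^{-(r-W)+o(1)}$. The $m$-th win thus occurs at date $m^{r-W+1+o(1)}$, which proves part 3. ∎

### *Proof of Proposition 3*

*Part 1.* Let $S_k=A_1+\dots+A_k$. Proposition 2 gives $p_K\to1$. Hence $w_k\sim x_kX_{k-1}$ for $2\le k<K$, and $w_K\sim e^{-n}x_KX_{K-1}$. It follows that for $2\le k<K$,

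$$q_k\left(\frac1{A_k}+\frac1{S_{k-1}}\right)\sim\gamma_k\frac{q_{k+1}}{A_{k+1}},$$

where $\gamma_{K-1}=e^n$ and all other $\gamma_k$ equal 1. If $A_{k+1}\to\infty$, Lemma A1 gives

$$\sum_{\text{wins of }k}\left(\frac1{A_k}+\frac1{S_{k-1}}\right)\sim\gamma_k\log A_{k+1}. \tag{A2}$$

Downward induction from $K$ shows that every $k\ge2$ wins infinitely often.

Define $g_2=a_1$ and $g_{k+1}(z)=g_k(\log z)\log z$. Suppose $S_{k-1}\sim g_k(A_k)$, which holds for $k=2$. Since $g_k$ is slowly varying, (A2) becomes

$$A_k/g_k(A_k)\sim\gamma_k\log A_{k+1}.$$

Taking logarithms shows that $g_k(A_k)\sim g_k(\log A_{k+1})$. Hence $S_k\sim A_k\sim\gamma_kg_{k+1}(A_{k+1})$.

By induction $S_{K-1}\sim e^ng_K(m)$, so $\sum_jw_j\sim w_K\sim n^2g_K(m)/m$. The $m$-th win occurs at date $t\sim m^2/(2n^2g_K(m))$. Then $\log t\sim2\log m$, so $g_K(t)\sim2g_K(m)$ and $m^2\sim n^2t\,g_K(t)$.

*Part 2.* Let $w_{ik}$ be the probability that $i<k$ are the two lowest unique numbers. Since $N-2\ge2$, for every $l\notin\{i,k\}$,

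$$p_ip_kp_l^{N-2}\le\frac{w_{ik}}{N(N-1)}\le p_ip_k(1-p_i-p_k)^{N-2}. \tag{A3}$$

For $k\le K-2$, let $l$ be the most likely number outside $\{i,k\}$, and choose $j\in\{K-1,K\}\setminus\{l\}$. Then (A3) gives $w_{ik}\le K^{N-2}(p_i/p_j)w_{kj}$. Consequently

$$q_k\le C(1+M_{k-1})\sum_{j\in\{K-1,K\}}\frac{q_j}{1+m_j}.$$

As in Proposition 2, it follows that $\mu=p_1+\dots+p_{K-2}=m^{-1+o(1)}$.

Put $y=p_{K-1}$ and $z=p_K$. Both are at least a constant times $1/m$, so $\mu^2/y$ and $\mu^2/z$ tend to zero. Summing (A3) over $i$ and dividing by $N(N-1)\mu yz$ shows that $w_{K-1}$ and $w_K$ are proportional to $z^{N-3}+o(1)$ and $y^{N-3}+o(1)$. Since $y+z\to1$,

$$q_{K-1}=\frac{z^{N-3}}{y^{N-3}+z^{N-3}}+o(1).$$

The drift $q_{K-1}-y$ is therefore eventually at least $\delta/2$ whenever $y\le\frac12-\delta$. The same holds for $z$. Lemma A2, applied to $y-\frac12$ and $z-\frac12$, completes the proof. ∎

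## Appendix B: Wide Windows

Throughout, $W\ge r$, the positive constants $c,C$ depend only on $r$, and $n$ is large in terms of $r$.

### *The Mean Dynamic*

We have $W^2/2\le Z_l\le W^2$, with $Z_l=W^2$ for $W\le l\le K-W+1$. Define

$$\alpha_l=\frac{nm_l}{TZ_l},\qquad u_l=\frac{nq_l}{Z_l},\qquad B_k=\sum_{l\le k}\alpha_l,\qquad U_k=\sum_{l\le k}u_l,\qquad Y_k=\sum_{l\le k}Z_l\alpha_l,$$

with $\alpha_l=0$ outside $\{r,\dots,K\}$. Then

$$x_k=\sum_l\kappa(k-l)\alpha_l+e_k,\qquad e_k=na_k/T\to0.$$

The mean dynamic is

$$\dot\alpha=u-\alpha, \tag{B1}$$

where $u$ is evaluated with $e=0$. It is smooth near the simplex $\{Y_K=n\}$, because every window contains at least $r$ numbers and so $\sum_jw_j>0$ there.

I use the limit set theorem (Benaïm, 1999, Propositions 4.1 and 4.2, Remark 4.5, Theorem 5.7). It applies to a bounded recursion with steps of order $1/m$, smooth drift, martingale noise of bounded variance and vanishing bias. It states that the limit set is almost surely compact and invariant under the mean dynamic.

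Call the limit set $\Omega$. Through each of its points runs a solution of (B1) that stays in $\Omega$ for all times $\tau\in\mathbb R$. Along such a solution,

$$\alpha_l(0)=\langle u_l\rangle,\qquad\text{where }\langle g\rangle=\int_{-\infty}^0e^\tau g(\tau)\,d\tau.$$

The following *barrier principle* also holds. If $G$ is a $C^1$ function and $\dot G\ge-G$ at all points of $\Omega$ where $G<0$, then $G\ge0$ on $\Omega$. Otherwise $G$ would be unbounded backward in time.

Finally, I record three elementary facts. The first is for $e=0$.

$$x_{i+1}-x_i=\sum_{l=i+1}^{i+W}\alpha_l-\sum_{l=i-W+1}^{i}\alpha_l, \tag{B2}$$

$$X_i\ge B_{i+W-1}\quad(i\ge1), \tag{B3}$$

$$f(y)\ge\min\{1,y\}f(z)\quad(0\le y\le z). \tag{B4}$$

### *Comparing Neighboring Numbers*

**Lemma B1** (Pre-emption). *Suppose all $e_i\le1$. If $k>r$ and $\alpha_k\ge B_{k-1}+1$, then*

$$2rU_{k-1}\ge\min\{1,X_{k-r}\}\,u_k.$$

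**Proof.** First, $x_i\le x_k$ for $i<k$. Indeed, with $e=0$, each increment (B2) between $k-W$ and $k$ is at least 1, while $x_i\le WB_{k-1}\le x_k-1$ for $i<k-W$. Adding $e$ preserves the comparison. Also $x_i\ge\alpha_k\ge1$ for $k-r<i<k$.

Let $D$ be a set of $r-1$ numbers below $k$. Either $D$ omits one of $k-r+1,\dots,k-1$, or it omits all of $1,\dots,k-r$. In both cases (B4) gives

$$\sum_{i<k,\ i\notin D}f(x_i)\ge\min\{1,X_{k-r}\}f(x_k).$$

Let $P(D)$ be the probability that the set of unique numbers below $k$ is exactly $D$. Then $P(D\cup\{i\})\ge P(D)f(x_i)$. Summing over $D$ and $i$ counts each set of size $r$ exactly $r$ times, so

$$r\sum_{l<k}w_l\ge\min\{1,X_{k-r}\}\,w_k.$$

Passing from $w$ to $u$ costs at most a factor 2. ∎

Suppose that, on $\Omega$, $X_{k-r}\ge1$ whenever $\alpha_k\ge B_{k-1}+1$. Then

$$\alpha_k\le2rB_{k-1}+1\quad\text{on }\Omega. \tag{B5}$$

To see this, put $G=2rB_{k-1}+1-\alpha_k$. Where $G<0$, Lemma B1 gives $\dot G\ge1-G$, and the barrier principle applies.

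**Lemma B2.** *On $\Omega$, $x_{j+1}\ge\min\{x_j,x_j^2\}/32$ for all $j<K$.*

**Proof.** For $1\le k<K$, put

$$\beta_k=\alpha_{k+1}+\dots+\alpha_{k+W},\qquad\phi(z)=\tfrac14\int_0^z\min\{1,s\}\,ds.$$

The function $\phi$ is convex, and $\min\{z,z^2\}/8\le\phi(z)\le z$.

Suppose $G=\beta_k-\phi(\alpha_k)<0$. Then (B2) and $W\ge2$ give $\alpha_k\le x_{k+1}\le x_k$. Moreover, $R_{k+1}\ge(1-f(x_k))R_k\ge R_k/2$. By (1) and (B4), $u_{k+1}\ge\phi'(\alpha_k)u_k$. Hence

$$\dot G\ge-\beta_k+\alpha_k\phi'(\alpha_k)\ge-G.$$

So $\beta_k\ge\phi(\alpha_k)$ on $\Omega$.

Now take $k=j-W+1$. Every $\alpha_l$ with $l\ne k$ has at least half the weight in $x_{j+1}$ that it has in $x_j$, so $x_{j+1}\ge(x_j-\alpha_k)/2$. This suffices if $\alpha_k\le x_j/2$. Otherwise $k\ge1$ and $x_{j+1}\ge\beta_k\ge\phi(x_j/2)$. ∎

### *Play Reaches the Bottom*

**Lemma B3.** *Almost surely, $Y_W\ge1$ on $\Omega$.*

**Proof for $W>r$.** Here $X_{k-r}\ge\alpha_k$, so (B5) holds for all $k>r$. By (B2), (B5) and (B3), $x_{i+1}\le x_i+B_{i+W}\le x_i+(2r+1)X_i+1$. Therefore

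$$X_{i+1}\le(2r+3)X_i+1\qquad(1\le i<K). \tag{B6}$$

We have $Y_K=n$. Suppose that $k>W$ and $Y_k\ge1$ on $\Omega$. I show that $Y_{k-1}\ge1$ on $\Omega$.

The window of each $l\le k$ contains at least $W-r$ numbers in $[1,k-r]$. Each value of $\kappa$ occurs at most twice in a window, so these numbers have total weight at least $(W-r)^2/4$. Hence

$$X_{k-r}\ge\theta:=\frac1{4(r+1)^2}.$$

Consider a point where $Y_{k-1}<1$. There $x_1\le Y_W<1$. Let $j\le k-r$ be the first index with $X_j\ge\theta$. Iterating (B6) at most $r$ times gives $X_{j+r-1}\le C$. There are two possibilities.

- Some $i\le j$ has $x_i\ge\theta/(2r)$. By Lemma B2, $x_i,\dots,x_{i+r-1}$ all lie in $[c,C]$. These $r$ numbers are all unique with probability at least $c$.
- No such $i$ exists. Greedy grouping then gives $r$ disjoint subsets of $[1,j]$, each with total $x$ between $\theta/(2r)$ and $\theta/r$. With probability at least $c$, each subset is chosen by exactly one player.

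In both cases the winner is below $k$ with probability at least $c$. Thus $\dot Y_{k-1}\ge cn-Y_{k-1}\ge1-Y_{k-1}$. The barrier principle completes the induction.

**Proof for $W=r$.** In this case the mean dynamic cannot move down from a face $\{B_{k-1}=0\}$, so the random process must be studied directly. I use the logarithm of a win count, a device also used by Laslier & Laslier (2017).

We have $B_K\ge n/r^2\ge1$. Suppose that $k>r$ and $B_k\ge1$ on $\Omega$. It suffices to show that $B_{k-1}\ge1$ on $\Omega$. By (B3), inequality (B5) holds at all indices above $k$. So, for large $m$,

$$B_k\ge\tfrac12,\qquad\sum_ie_i\le1,\qquad\alpha_j\le2rB_{j-1}+2\quad(j>k). \tag{B7}$$

Put $V=B_{k-1}+e_1$ and $U=U_{k-1}$. By (B3), $0<V\le X_{k-r}$. Define

$$h(V)=\begin{cases}4r(1+\log V)&V\le1,\\4rV&V\ge1.\end{cases}$$

Let $\psi$ be a convex $C^2$ function equal to $4r+1$ on $[0,4r]$ and to the identity on $[4r+2,\infty)$. I apply Lemma A2 to $G=h(V)-\psi(\alpha_k)$, with drift

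$$d=h'(V)(U-V)-\psi'(\alpha_k)(u_k-\alpha_k).$$

*The errors converge.* At each win, $TV$ increases by $\zeta$, which equals $n/Z_l$ if the winner is $l<k$ and zero otherwise. The conditional mean of $\zeta$ is $U$. At the $j$-th nonzero increment, $TV\ge na_1+(j-1)n/W^2$. So $\sum(\zeta/TV)^2$ is bounded by a deterministic constant. Expanding $\log(1+\zeta/TV)$ shows that the increments of $\log V$ equal $(U/V-1)/T$, up to a convergent martingale and an absolutely summable term. The remaining part, $G-4r\log V$, has Lipschitz gradient. The drift $d$ is bounded below because $Vh'(V)=4r\max\{1,V\}$ and $u_k$ are bounded.

*The drift is positive when $G<0$.* If $\psi'(\alpha_k)>0$, then $\alpha_k>4r$, and I claim that $\alpha_k\ge V+1$. This is clear for $V<1$. For $V\ge1$ it follows from $4rV<\psi(\alpha_k)\le\alpha_k+2$. Lemma B1 therefore gives $\psi'(\alpha_k)u_k\le h'(V)U/2$, and so

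$$d\ge h'(V)(U/2-V)+\psi'(\alpha_k)\alpha_k. \tag{B8}$$

If $\alpha_k\ge4r+2$, this yields $d\ge\alpha_k-4r\max\{1,V\}\ge\min\{2,-G\}$.

If $\alpha_k<4r+2$, then $V<2$, and (B7) gives $X_{k-1}\le r^2B_{k+r}+1\le C$. Partition $[1,k-1]$ into $r$ sets as follows.

- If $\alpha_k\ge\frac14$, take $[1,k-r]$ and the remaining $r-1$ singletons. Their totals of $x$ are at least $V$ and $\frac14$, respectively.
- Otherwise $B_{k-1}\ge\frac14$. Take the residue classes modulo $r$. Each has total at least $B_{k-1}$, since a winner $l\ge r$ reinforces all of $l-r+1,\dots,l$.

In either case the product of the totals is at least $cV$. Each set is therefore chosen by exactly one player with probability at least $cVe^{-X_{k-1}}$. It follows that $U\ge cnV\ge4V$, and (B8) gives $d\ge4r$.

Lemma A2 now gives $\liminf h(V)\ge4r+1$. Hence $B_{k-1}\ge1$ on $\Omega$. ∎

### *Proof of Proposition 4*

Put $b=2W+\nu$. Call $i$ *light* if $x_i<1/(2r)$. Let $\rho$ be the probability that fewer than $r$ numbers in $[1,b]$ are unique. Let $\ell$ be the probability that the winner is light and at most $b$.

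*Step 1: On $\Omega$,*

$$\rho\le C\ell+C/L^2. \tag{B9}$$

Lemma B3 gives $X_{2W}\ge1$. Define $\delta_0=1/(2r)$ and $\delta_{s+1}=\delta_s^2/32$. There are three cases.

(i) All numbers up to $2W$ are light. The greedy grouping above, with $\theta=1$, gives $\ell\ge c$.

(ii) Some number up to $2W$ is not light, and $x_i<\delta_r$ for some $i\in(2W,b]$. Let $j$ be the last number before $i$ that is not light. Lemma B2 gives $x_{j+s}\ge\delta_s$, so $i>j+r$. Thus $j+1,\dots,j+r$ are light and have $x\ge\delta_r$. If they are all unique and fewer than $r$ numbers up to $j$ are unique, one of them wins. Hence $\ell\ge c\rho$.

(iii) We have $x_i\ge\delta_r$ throughout $(2W,b]$. Fewer than $n/(L-3\log L)$ numbers have $x_i>L-3\log L$. By the choice of $\nu$, at least $n/L^2$ numbers in this interval remain. Each is unique with probability at least $f(L-3\log L)\ge L^4/(2n)$. The expected number of unique numbers is at least $L^2/2$, and the variance is at most the mean. Chebyshev's inequality gives $\rho\le C/L^2$.

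This proves (B9). Since $\ell\le1-\rho$, it also gives

$$\sum_jw_j\ge1-\rho\ge c\quad\text{on }\Omega. \tag{B10}$$

*Step 2: Light numbers seldom win.* Divide $[1,b]$ into at most $3b/W$ blocks of at most $\lceil W/2\rceil$ consecutive numbers. For a block $J$, put $Y_J=\sum_{l\in J}Z_l\alpha_l$. Every $i\in J$ has $x_i\ge Y_J/(2W)$, so $Y_J\le W$ whenever $J$ contains a light number.

Follow a solution in $\Omega$. If $J$ contains a light number at some time $\tau\le0$, let $\tau_J$ be the supremum of those times. By (B1),

$$\int_{-\infty}^{\tau_J}e^\tau n\sum_{l\in J}q_l\,d\tau=e^{\tau_J}Y_J(\tau_J)\le W.$$

Summing over blocks gives $\langle\ell\rangle\le3b/n$.

*Step 3: Parts 1 and 2.* Let $\rho^*\le\rho$ be the probability that fewer than $r$ numbers in $[1,b+W]$ are unique. I claim that

$$\langle\rho^*\rangle\le C/L. \tag{B11}$$

For $W\le4n/L$, this follows from (B9) and Step 2. For $W>4n/L$, every $x_i$ is at most $2n/W<L/2$, while (B10) gives $X_{b+W}\ge Y_b\ge cn$. The expected number of unique numbers in $[1,b+W]$ is then at least $c\sqrt n$, and Chebyshev's inequality gives (B11).

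Now $X_{\bar k}\ge Y_{b+W}\ge n(1-\langle\rho^*\rangle)$ on $\Omega$, which proves part 1.

The expected number of winnerless rounds before the next win is $F=1/\sum_jw_j-1$. By (B10), $F\le C\rho^*$ on $\Omega$. Append to the recursion the ratio $z$ of winnerless rounds to wins. Its mean dynamic is $\dot z=F-z$. Along the process, $\sum_jw_j$ is bounded below by a positive deterministic constant. So the noise has bounded variance, and $z$ is bounded by the martingale strong law. The limit set theorem gives $z=\langle F\rangle\le C/L$ at every limit point. This proves part 2.

*Step 4: Part 3.* This step is an energy estimate. It rests on positive definiteness of the window, whose role in preventing clustering is familiar from competition models (Pigolotti et al., 2007).

The entry $\kappa(k-l)$ counts the integer intervals of length $W$ containing both $k$ and $l$. The matrix of these entries is therefore positive semidefinite, and its row sums are at most $W^2$. On $\Omega$, the quantity $E=\sum_l\alpha_lx_l$ thus satisfies

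$$\|x\|_2^2\le W^2E,\qquad\dot E=2\sum_lu_lx_l-2E.$$

Put $H=L+\log L$. Then $\sum_{x_l>H}w_lx_l\le nf(H)\le2$. By (B10),

$$\sum_lu_lx_l\le HU_K+Cn/W^2.$$

We have $U_K=\dot B_K+B_K$ and $B_K\ge n/W^2$. Integrating against $2e^{2\tau}$ over $\tau\le0$ gives

$$W^2E\le H(2W^2B_K-n)+Cn.$$

Windows with $Z_l<W^2$ cover at most $4W$ numbers in total. By Cauchy–Schwarz, the sum of $Z_l\alpha_l$ over these windows is at most $2\sqrt W\|x\|_2$. Hence $W^2B_K\le n+2\sqrt W\|x\|_2$, and

$$\|x\|_2^2\le H\left(n+4\sqrt W\|x\|_2\right)+Cn.$$

Let $\epsilon=\sqrt{WL/n}+(\log L)/L$. For $W\le n/L$, this quadratic inequality gives $\|x\|_2^2\le nL(1+C\epsilon)$. Also $\bar kL\le n(1+C\epsilon)$. Using part 1,

$$\sum_{k\le\bar k}(x_k-L)^2\le\|x\|_2^2-2LX_{\bar k}+\bar kL^2\le C\epsilon nL.$$

By Cauchy–Schwarz and part 1, $x/n$ is within $C\sqrt\epsilon$ in $\ell^1$ of the uniform distribution on $\{1,\dots,\lfloor n/L\rfloor\}$.

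It remains to compare that distribution with $x^*=np^{\mathrm{LUPI}}$. Equal payoffs in LUPI give the recursion $e^{x^*_{k+1}}=e^{x^*_k}-x^*_k$ (Östling et al., 2011). Thus $x^*$ is decreasing and $x^*_K\le n/K\le L$. Summing the recursion gives

$$\sum_{i\ge k}x^*_i\le e^{x^*_k}\le2n.$$

Therefore $|x^*_k-L|\le\log L$ on an initial segment carrying all but $n/L$ of the total mass. So $p^{\mathrm{LUPI}}$ is within $C(\log L)/L$ of the same uniform distribution, and part 3 follows. ∎
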